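# Deep Graph Neural Networks without Neighbor Explosion: A Superpolynomial Quantum Speedup

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neighbor sampling evaluates a graph neural network (GNN) at one node in time independent of the graph, but its guarantee costs about $\varepsilon^{-2L}$ queries for $L$ layers and error $\varepsilon$. We show that, for stable networks, this neighbor explosion disappears when the same oracles can be queried in superposition. For networks with mean or softmax pooling, softplus activations and arbitrary width, the quantum query complexity is $\Theta(Le^B/\varepsilon)$ for small $\varepsilon$, where $B$ bounds the features times the product of the weight norms. No classical algorithm is polynomial in these parameters: on a family that a quantum computer evaluates with $O(L^2\log^2L)$ queries and polynomially many gates, classical algorithms need $L^{\Omega(\log L)}$ queries. We also evaluate nonexpansive GraphSAGE with tanh or sigmoid activation in $O(L/\varepsilon)$ quantum queries. The same bound holds for the graph embedding of a nonexpansive GCN on every undirected graph, with no assumption on the degrees.

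## 1 Introduction

GNNs are applied to social networks and Web graphs that are too large to read for each prediction. Sato, Yamada and Kashima [17] proved that reading the whole graph is unnecessary. Sampling a constant number of neighbors per layer approximates a node embedding, whatever the size and the degrees of the graph. The constant is about $\varepsilon^{-2L}$, because every sampled node needs samples of its own. They proved optimality for one layer and left deeper networks open.

Multilevel Monte Carlo and its quantum version improve the dependence on $\varepsilon$ at fixed depth [19, 20], but they still lose a factor at each layer. In this study, we ask whether that loss can be removed. One random walk reaches the boundary of the receptive field in $L$ queries. Can a nonlinear network be evaluated for the price of a number of such walks that does not grow with $L$?

For networks with softmax pooling, the answer is yes on a quantum computer and no on a classical one. Our algorithm estimates no intermediate embedding. It converts the whole nonlinear computation into one Hermitian matrix on the tree of sampling paths and reads the output from an eigenvalue.

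**Contributions:**

- We give a quantum algorithm for softmax networks whose query complexity is linear in the depth. It is simultaneously optimal in $L$, $B$ and $\varepsilon$ when $\varepsilon\le\min(1/20,B^{-2})$.
- We prove that classical algorithms need superpolynomially more queries, even for a network of width one. To our knowledge, this is the first superpolynomial quantum speedup for evaluating a nonexpansive message passing network.
- We remove the neighbor explosion for the nonexpansive tanh and sigmoid GraphSAGE models of [17], including their derivatives, and for graph embeddings of GCNs with arbitrary degrees.

**Table 1.** Query complexities. The first three rows assume $\kappa\le1$ in Assumption 1. The second column omits logarithms and constants that depend on the model.

| Target | Neighbor sampling [17] | Quantum, this paper |
|---|---|---|
| GraphSAGE embedding | $\varepsilon^{-2L}$ | $O(L/\varepsilon)$, Thm. 3 |
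| GraphSAGE partial derivative | $\varepsilon^{-2L}$ | $O(L^2/\varepsilon)$, Thm. 4 |
| GCN graph embedding | assumes bounded degree ratios | $O(L/\varepsilon)$, Thm. 7 |
| Softmax network embedding, small $\varepsilon$ | $\varepsilon^{-2L}$ | $\Theta(Le^B/\varepsilon)$, Thms. 1, 2 |

## 2 Related Work

### 2.1 Graph Neural Networks and Nested Expectations

Neighbor sampling originates in GraphSAGE [10]. An embedding with mean aggregation is a repeatedly nested expectation. Syed and Wang [20] estimate smooth nested expectations at cost $O(\varepsilon^{-2})$, with a constant that is at least exponential in the depth. Sun, Wang and Blanchet [19] give a quantum algorithm of cost $O(\varepsilon^{-1}\log^{3D+1}(1/\varepsilon))$ for a fixed number $D$ of nestings. Their result allows every Lipschitz nonlinearity. Ours requires more structure and is uniform in the depth.

Softmax pooling also appears in entropy-regularized games [9]. The quantum algorithm of Raat et al. [16] for stochastic games proceeds layer by layer. A recent survey [18] reports no known quantum advantage for GNN tasks on classical graph data.

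### 2.2 Quantum Query Algorithms

Our main algorithm descends from the NAND tree algorithm of Farhi, Goldstone and Gutmann [6], which evaluates a tree through a continued fraction. Jeffery and Kimmel [11] relate the cost of formula evaluation to effective resistance.

The closest separation is due to Zhan, Kimmel and Hassidim [22]. Under a promise on the input, Boolean trees of depth $L$ take polynomially many quantum queries and $L^{\Omega(\log\log L)}$ classical queries. We borrow their idea of hiding the answer in the parity of the levels at which subtrees differ. Their basic instance can be solved by binary search. Ours spreads the differences over all levels and costs a power of the depth. It is then composed using a theorem of Gavinsky et al. [7].

To express means as games, we use the Markov–Krein identity [5, 21] for the Chinese restaurant process [15]. Theorems 3, 4 and 7 use the adversary bound [13] with input-dependent costs, as in [3], and a Fourier argument from the theory of operator Lipschitz functions [1].

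## 3 Background

### 3.1 Notations

The input is an undirected graph $G$ with $n$ nodes, none isolated, and features $\mathbf x_v=\mathbf z_v^{(0)}$. Loops are allowed, and $\mathcal N(v)$ is the set of neighbors of $v$. The matrix norm $\|\mathbf W\|_\infty$ is the largest $\ell_1$ norm of a row. Logarithms are natural unless a base is shown. For a bounded random variable $Y$, let
$$M_\beta(Y)=\beta^{-1}\log\mathbb E e^{\beta Y},\qquad M_0(Y)=\mathbb EY .$$
We call $M_1$ the soft maximum and $M_{-1}$ the soft minimum. Every $M_\beta$ is 1-Lipschitz in the supremum norm.

### 3.2 Node Embedding Models

**Mean networks.** These have layers
$$\mathbf z_v^{(l)}=\sigma\big(\mathbf W^{(l)}[\mathbf z_v^{(l-1)},\mathbf h_v^{(l)}]+\mathbf b^{(l)}\big),\qquad \mathbf h_v^{(l)}=\frac1{\deg(v)}\sum_{u\in\mathcal N(v)}\mathbf z_u^{(l-1)} .$$
They include GraphSAGE-mean and GraphSAGE-GCN. A **GCN** [12] uses $\mathbf h_v^{(l)}=\sum_{u\in\mathcal N(v)}\mathbf z_u^{(l-1)}/\sqrt{\deg(v)\deg(u)}$ instead.

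**Softmax networks.** Each of the $L$ layers is either affine, $\mathbf z_v^{(l)}=\mathbf W^{(l)}\mathbf z_v^{(l-1)}+\mathbf b^{(l)}$, or averaging. In an averaging layer, each coordinate $j$ has its own $\beta\in[-1,1]$ and one of two forms:

- *Local:* $z_{v,j}^{(l)}=M_\beta(z_{v,I}^{(l-1)})$, where the coordinate $I$ has a fixed distribution.
- *Pooling:* $z_{v,j}^{(l)}=M_\beta(z_{U,i}^{(l-1)})$, where $i$ is fixed and $U$ is uniform in $\mathcal N(v)$.

### 3.3 Examples of Models

The softplus $\log(1+e^t)$ equals $\log2$ plus the soft maximum of a uniform element of the pair $(t,0)$. A GraphSAGE layer with softplus activation and mean or softmax pooling is therefore four layers of a softmax network. Parameters $|\beta|>1$ are handled by rescaling the embeddings and $\varepsilon$. As $\beta\to\infty$, the two forms give ReLU and max pooling. Thus these networks lie between the mean aggregator and GraphSAGE-pool, which has no constant time approximation [17].

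Our lower bounds use the **alternating network** $\mathcal A_L$. It has width one and no weights, and its layer $l$ pools with $\beta=(-1)^{L-l}$.

### 3.4 Problem Formulation

As in [17], an algorithm accesses the input through the degree oracle $\mathcal O_{\deg}(v)$, the $i$-th neighbor oracle $\mathcal O_G(v,i)$, and the feature oracle $\mathcal O_{\rm feature}(v)$. Answers are binary words, and features are fixed-point numbers. A quantum query applies $|q,a\rangle\mapsto|q,a\oplus\mathcal O(q)\rangle$. The network, $n$ and the word length are known.

The target $z_v$ is one coordinate of $\mathbf z_v^{(L)}$, such as a prediction score. To *approximate* it means to estimate it within $\varepsilon\in(0,1]$ with probability at least $2/3$. A median of $O(\log(1/\delta))$ runs gives confidence $1-\delta$. All implicit constants in our theorems are absolute.

**Assumption 1** (mean networks and GCNs). We have $\|\mathbf x_u\|_\infty\le1$ and $|\sigma|\le1$. For some $K>0$ and some probability measure $\nu$,
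$$\sigma'(t)=K\int\cos(\omega t)\,d\nu(\omega),\qquad K\|\mathbf W^{(l)}\|_\infty\le\kappa\quad\text{for all }l .$$

Here $K$ is the Lipschitz constant of $\sigma$. Since $\operatorname{sech}^2$ is a characteristic function, tanh qualifies with $K=1$ and the sigmoid with $K=1/4$.

**Assumption 2** (softmax networks). For a known fixed-point number $B\ge1$ and all $u$,
$$\|\mathbf x_u\|_\infty\prod_{l\text{ affine}}\max(1,\|\mathbf W^{(l)}\|_\infty)\le B .$$

Neither assumption restricts the biases, the width or the graph.

## 4 Main Results

### 4.1 Embedding Approximation for Softmax Networks

We first convert the network into a *soft game*. This is a finite tree with root $\varnothing$ whose leaves lie at an even depth $D$ and carry payoffs $V_w\in[-B,B]$. Each internal node $w$ has a distribution $p_{wc}$ on its children. With $s_w=(-1)^{\operatorname{depth}(w)}$, its value is $V_w=M_{s_w}(V_c)$, where $c\sim p_w$. The numbers $y_w=e^{-s_wV_w}\in[e^{-B},e^B]$ satisfy
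$$y_w=\Big(\sum_cp_{wc}y_c\Big)^{-1}.\tag{1}$$

Define three operators on the space with one basis vector per node of the game:

- $T|w\rangle=\sum_c\sqrt{p_{wc}}\,|c\rangle$, which is zero at a leaf.
- $\Delta$ is diagonal, with entries $1/y_w$ at leaves and $0$ elsewhere.
- $S$ is diagonal, with entries $\min(1,\sqrt{y_w})$ at leaves and $1$ elsewhere.

After adding one more basis vector $|o\rangle$, put
$$H=S(T+T^\dagger+\Delta)S,\qquad H_{t,\tau}=H+\tau\big(|o\rangle\langle\varnothing|+|\varnothing\rangle\langle o|\big)+\tau^2t\,|o\rangle\langle o| .$$
The values of internal nodes do not appear in these matrices.

**Algorithm 1: Estimate the embedding $z_v$.**

1. Use the game of Lemma 10, with depth $D=4L$ and offset $\bar z$. Set $\Gamma=(D+1)e^B$ and $[a,b]=[e^{-B},e^B]$.
2. While $b-a>\varepsilon a/2$:
   - Set $t=(a+b)/2$ and $\tau^2=10^{-4}/(\Gamma b)$.
   - Measure the energy of $H_{t,\tau}$ in the state $|o\rangle$ to precision $\tau^2(b-a)/8$. Let $\hat E$ be the median of $\Theta\big(\log\frac{4(b-a)}{\varepsilon a}\big)$ independent measurements.
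   - Replace $[a,b]$ by the subinterval of half its length whose center is closest to $t-\hat E/\tau^2$.
3. Return $\bar z-\log a$.

**Theorem 1.** *Under Assumption 2, Algorithm 1 approximates the output of a softmax network with*
$$O\big(Le^B(\varepsilon^{-1}+B^2)\big)$$
*quantum queries. The number of other gates is polynomial in $L$, $e^B$, $1/\varepsilon$, the description length of the network and the word length.*

*Proof Sketch.* Every $M_\beta$ with $|\beta|\le1$, including the ordinary mean, is approximated by one soft maximum and one soft minimum over correlated samples. The network thus reduces to (1). That recursion solves a linear system in $H$, and a weighted norm of the solution is the same on every level. The levels therefore contribute additively to the cost. ∎

Section 9 contains the complete proofs.

**Theorem 2.** *Let $L\ge2$ and $\varepsilon\le1/20$. Approximating $\mathcal A_L$ on features in $[-B,B]$ requires $\Omega(Le^B/\varepsilon)$ quantum queries.*

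*Proof Sketch.* The top layer counts rare neighbors of large value. Recognizing such a neighbor requires following $L-1$ links. ∎

### 4.2 Embedding and Gradient Approximation for GraphSAGE

For mean networks, a layer multiplies the cost by its Lipschitz bound and by nothing more.

**Theorem 3.** *Under Assumption 1, the output of a mean network can be approximated with $O\big(\varepsilon^{-1}\sum_{l=0}^L\kappa^l\big)$ quantum queries.*

The bound is $O(L/\varepsilon)$ for $\kappa=1$. For $\kappa<1$, it is independent of the depth.

**Theorem 4.** *Suppose also that $\kappa\le1$ and $\sigma$ is tanh or the sigmoid. If $\theta$ is a weight or bias of one layer, then $\partial z_v/\partial\theta$ can be approximated with $O(L^2/\varepsilon)$ quantum queries.*

*Proof Sketch of Theorems 3 and 4.* We propagate a solution of the dual adversary program through the network. Averaging does not enlarge it, an activation multiplies its size by $K$, and following a link adds a constant. We convert it to an algorithm only at the end. ∎

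## 5 Inapproximability

We now show that Theorem 1 has no classical counterpart, even with polynomial overhead. Let $\phi(A)=\log\cosh A$, and let $\phi^{\circ k}$ be its $k$-fold iterate.

**Theorem 5.** *There is a constant $c>0$ such that the following holds. If $k\ge1$, $\phi^{\circ k}(B)\ge4\varepsilon$ and $L\ge2k$, then every classical randomized algorithm that approximates $\mathcal A_L$ on features in $[-B,B]$ makes at least*
$$(cL/k)^{k/10}$$
*queries. This holds on a fixed, known tree with $\log n=O(L(B+\log(L/\varepsilon)))$. For $\varepsilon\le1/4$, the condition $\phi^{\circ k}(B)\ge4\varepsilon$ is satisfied by*
$$k=\Big\lfloor\frac{B-1}{\log2}\Big\rfloor+\Big\lfloor\log_2\log_3\frac3{4\varepsilon}\Big\rfloor .$$

*Proof Sketch.* Generate leaf values $\pm A$ by a slow branching random walk. If the walk moves only at maximizing levels, the root value is near $\phi(A)$. If it moves only at minimizing levels, the value is near $-\phi(A)$. The two processes differ by a shift of one level, which is hard to detect. We stack $k$ copies of this problem. ∎

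**Corollary 6.** *The query complexity of $\mathcal A_L$ satisfies the following bounds. On the trees of Theorem 5, the quantum algorithm uses $\operatorname{poly}(L)$ gates.*

| Parameters | Quantum | Classical |
|---|---|---|
| $B=1,\ \varepsilon=1/L$ | $O(L^2)$ | $L^{\Omega(\log\log L)}$ |
| $B=\lceil\log L\rceil,\ \varepsilon=1/4$ | $O(L^2\log^2L)$ | $L^{\Omega(\log L)}$ |

This follows by substitution in Theorems 1 and 5.

### 5.1 Discussion on Negative Results

The speedup is caused by the nonlinearity. If every $\beta$ is zero, the proof of Lemma 10 writes the output as an expectation over one random path, and $O(LB^2/\varepsilon^2)$ classical queries suffice. The graph in Theorem 5 is also fully known, in contrast to the welded trees of [4], where the difficulty lies in exploring the graph.

## 6 Graph Embedding

Consider the mean readout $z_G=\frac1n\sum_vz_v$. It is one more mean, so Theorem 1 extends to it by adding a top layer that samples a uniform node.

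GCNs are more delicate. Their node embeddings have no classical constant time approximation in general, and the positive result of [17] assumes that all degrees are comparable. The graph embedding needs no such condition.

**Theorem 7.** *Under Assumption 1, the graph embedding of a GCN or a mean network can be approximated with $O\big(\varepsilon^{-1}\sum_{l=0}^L\kappa^l\big)$ quantum queries on every undirected graph.*

*Proof Sketch.* The cost of a path depends on the ratio of the degrees at its two ends. By reversibility, this ratio has mean one for a random walk from a uniform node. ∎

## 7 Practical Implications

- No classical sampler, however adaptive, evaluates all nonexpansive softmax networks in time polynomial in $L$ and $1/\varepsilon$.
- The quantum bounds require coherent access to the graph and its features. The cost of building that access is not counted. Theorems 3, 4 and 7 bound queries only.
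- Stability is measured by row sums of the weights. We make no claim under spectral norm bounds alone, or for exact ReLU and max pooling.
- The separation is asymptotic and uses very large graphs. We have run no experiments and do not claim an advantage at current depths.

## 8 Conclusion

We determined the quantum query complexity of softmax GNNs for small error and showed that it is linear in the depth. Classical algorithms need superpolynomially more queries in the same oracle model. For these networks, the neighbor explosion is a real obstacle to classical sampling, and quantum queries remove it.

## 9 Proofs

A unitary $U$ *block-encodes* $A$ if $(\langle0|\otimes I)U(|0\rangle\otimes I)=A$. Products and averages of block-encoded operators are block-encoded with one call to each [8]. We write $\Pi_E$ for the projector onto the eigenspace of an eigenvalue $E$, and $\mathsf R$ for randomized query complexity with error $1/3$.

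**Lemma 8** (known results).

1. *(Phase estimation with qubitization [14].) If $U$ block-encodes a Hermitian $A$, then $O(1/\eta)$ controlled calls to $U^{\pm1}$ measure the energy of a state $\varphi$ to precision $\eta\le1$. That is, an eigenvalue $E$ is drawn with probability $\|\Pi_E\varphi\|^2$, and the output is within $\eta$ of $E$ with probability at least $0.99$.*
2. *([13].) Let $f$ be a partial Boolean-valued function on strings over a finite alphabet. Suppose that vectors $\mathbf a_{X,j}$ satisfy $\sum_j\|\mathbf a_{X,j}\|^2\le C$ for all $X$, and $\sum_{j:X_j\ne Y_j}\langle\mathbf a_{X,j},\mathbf a_{Y,j}\rangle=1$ whenever $f(X)\ne f(Y)$. Then $f$ has bounded-error quantum query complexity $O(C)$.*
3. *([2].) Let $f$ be a nonconstant partial Boolean function on bit strings. If every 0-input is at Hamming distance one from at least $m$ 1-inputs, and every 1-input from at least $m'$ 0-inputs, then $f$ requires $\Omega(\sqrt{mm'})$ quantum queries.*
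4. *([7, Corollary 1], with error reduction.) There is $c_0>0$ such that $\mathsf R(f\circ g)\ge c_0\,\mathsf R(f)\sqrt{\mathsf R(g)}$ for all partial Boolean functions $f,g$. Here $f\circ g$ is the composition on disjoint blocks.*

### 9.1 From a network to a game

Fix $\alpha\in[0,1]$. In the Chinese restaurant process, customers arrive one at a time. When $j$ customers occupy $k$ tables, the next one opens a new table with probability $(1+k\alpha)/(1+j)$. It joins a given table of size $m$ with probability $(m-\alpha)/(1+j)$. Give each table an independent copy of a random variable $Y\in[-B,B]$, and let $Y_j$ be the copy at the table of customer $j$.

The next lemma is a finite form of the Markov–Krein identity [5, 21].

**Lemma 9.** *For every $r\ge1$,*
$$\Big|\log\mathbb E\Big[\Big(\frac1r\sum_{j=1}^re^{-Y_j}\Big)^{-1}\Big]-M_{-\alpha}(Y)\Big|\le\frac{e^{4B}}{\sqrt r}.$$

*Proof.* A given partition of the first $N$ customers into blocks of sizes $n_1,\dots,n_k$ has probability
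$$\frac1{N!}\prod_{i=0}^{k-1}(1+i\alpha)\prod_{i=1}^k\prod_{m=1}^{n_i-1}(m-\alpha).$$
Hence the variables $X_j=e^{-B-Y_j}\in[e^{-2B},1]$ are exchangeable. By de Finetti's theorem, they are conditionally i.i.d. Let $\bar X$ be their conditional mean. Expanding $1/\bar X$ as a geometric series and summing over partitions gives
$$\mathbb E\frac1{\bar X}=\sum_{N\ge0}\mathbb E\prod_{j\le N}(1-X_j)=\sum_{k\ge0}\frac{\zeta^k}{k!}\prod_{i=0}^{k-1}(1+i\alpha),$$
where
$$\zeta=\sum_{m\ge1}\frac{\mathbb E(1-X_1)^m}{m!}\prod_{i=1}^{m-1}(i-\alpha).$$
All terms are nonnegative, so the rearrangement is valid.

For $\alpha>0$, the binomial series gives $\zeta=(1-\mathbb EX_1^\alpha)/\alpha$ and
$$\mathbb E[1/\bar X]=(1-\alpha\zeta)^{-1/\alpha}=(\mathbb EX_1^\alpha)^{-1/\alpha}.$$
For $\alpha=0$, we have $\zeta=-\mathbb E\log X_1$ and $\mathbb E[1/\bar X]=e^\zeta$. In both cases, $\log\mathbb E[1/\bar X]=B+M_{-\alpha}(Y)$.

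The empirical mean $\bar X_r$ of $X_1,\dots,X_r$ satisfies $\mathbb E|\bar X_r-\bar X|\le r^{-1/2}$. Hence $\mathbb E[1/\bar X_r]$ and $\mathbb E[1/\bar X]$ differ by at most $e^{4B}r^{-1/2}$. Both are at least one, so their logarithms differ by no more. ∎

**Lemma 10.** *Under Assumption 2, there are a soft game of depth $D=4L$ and a number $\bar z$, which depends only on the network, such that $|z_v-\bar z-V_\varnothing|\le\varepsilon/2$. If $\tau\le1$ and $0\le\tau^2t\le1$, then $H_{t,\tau}/5$ can be block-encoded with $O(1)$ queries.*

*Proof.* **Centering.** When all features are zero, every node has the same embedding $\bar{\mathbf z}^{(l)}$, independently of the graph. Let $\bar z$ be the output coordinate of $\bar{\mathbf z}^{(L)}$. Put $\kappa_l=\max(1,\|\mathbf W^{(l)}\|_\infty)$ for affine layers and $\kappa_l=1$ otherwise. Define
$$\lambda_l=\prod_{k>l}\kappa_k\ge1,\qquad t_{u,j}^{(l)}=\lambda_l\big(z_{u,j}^{(l)}-\bar z_j^{(l)}\big).$$
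Add to every layer a dummy coordinate with $t=0$. A *unit* of layer $l$ is a triple $(u,j,\pm)$, and its value is $\pm t_{u,j}^{(l)}$.

We claim that every unit of layer $l\ge1$ has value $M_{\beta'}(Y)$, where $|\beta'|\le1$ and $Y$ is the value of a random unit of layer $l-1$. Since $-M_{\beta'}(Y)=M_{-\beta'}(-Y)$, it suffices to treat the sign $+$.

- In an affine layer, take $\beta'=0$. Choose coordinate $i$, with the sign of $W_{ji}^{(l)}$, with probability $|W_{ji}^{(l)}|/\kappa_l$. Otherwise choose the dummy.
- For a pooling coordinate, take $\beta'=\beta/\lambda_l$ and choose a uniform neighbor.
- For a local coordinate with distribution $(q_i)$, take $\beta'=\beta/\lambda_l$. Choose $i$ with probability proportional to $q_i\exp(\beta\bar z_i^{(l-1)})$.
- The dummy chooses the dummy.

In each case, the choice is specified by a *label*, which is a signed coordinate or a position in the adjacency list. Its distribution is known once the degree is known. Units of layer zero have values in $[-B,B]$, so all units do.

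**The game.** Let $r=\lceil(2Le^{4B}/\varepsilon)^2\rceil$, and replace a unit with parameter $\beta'$ by two moves. The first runs the restaurant process with $\alpha=|\beta'|$ for $r$ customers and draws a label for each table. The second chooses a uniform customer and proceeds to the unit specified by its label.

For $\beta'\le0$, make the first move maximizing and the second minimizing. The resulting value is the first term in Lemma 9. For $\beta'>0$, use the opposite order and apply Lemma 9 to $-Y$. Two further moves with a single child each fit either order into four alternating levels.

The payoffs are the values of the units of layer zero. Each layer introduces error at most $\varepsilon/(2L)$. These errors add because $M_{\pm1}$ is 1-Lipschitz.

**The block-encoding.** Represent a node of the game by a depth counter and $D$ registers. Register $k$ records all random choices of move $k$ and the unit reached, with the degree and feature of its node in $G$. Unused registers are zero.

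Controlled on the counter and the earlier registers, we can prepare the next register with amplitudes $\sqrt{p_{wc}}$. This takes $O(1)$ queries in total, because the counter routes the relevant register to the oracle and only the chosen customer's label is sent to $\mathcal O_G$. Every random choice is recorded, so no garbage remains.

To implement $T$, project onto states whose depth is below $D$ and whose next register is zero. Then prepare that register and increment the counter. The adjoint sends $|c\rangle$ to $\sqrt{p_{wc}}|w\rangle$, so the span of the nodes is invariant under both operators.

The matrices $S$ and $S\Delta S$ are diagonal contractions computable from the registers. Thus $H_{t,\tau}$ is a sum of five block-encoded contractions: $STS$, its adjoint, $S\Delta S$, and the two terms involving $|o\rangle$. ∎

### 9.2 Evaluating the game

**Lemma 11.** *Let $y=y_\varnothing$. There is a vector $\psi$ with $H\psi=|\varnothing\rangle$, $\langle\varnothing|\psi\rangle=y$ and $\|\psi\|^2\le\Gamma y$.*

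*Proof.* Put $g_w=s_wy_w$. By (1), $\sum_cp_{wc}g_c=-1/g_w$ at internal nodes. At leaves, $g_w=y_w$. Define
$$\varphi_\varnothing=y,\qquad\varphi_c=-\sqrt{p_{wc}}\,g_c\varphi_w .$$

Consider coordinate $w$ of $(T+T^\dagger+\Delta)\varphi$. The parent of $w$, if there is one, contributes $-\varphi_w/g_w$. The children of an internal node contribute $-\varphi_w\sum_cp_{wc}g_c=\varphi_w/g_w$. At a leaf, $\Delta$ contributes the same amount. The terms cancel except at the root, where the result is one. Hence $\psi=S^{-1}\varphi$ has the first two properties.

For every internal node $w$, equation (1) gives
$$\sum_c\frac{\varphi_c^2}{y_c}=\varphi_w^2\sum_cp_{wc}y_c=\frac{\varphi_w^2}{y_w}.$$
The sum of $\varphi_w^2/y_w$ over each of the $D+1$ levels is therefore $y$. Finally, $\psi_w^2\le\max(1,y_w)\,\varphi_w^2/y_w\le e^B\varphi_w^2/y_w$ at every node. ∎

*Proof of Theorem 1.* **One round.** Suppose that $y\in[a,b]$, and put $\mu=\tau^2(t-y)$. Lemma 11 gives
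$$H_{t,\tau}\big(|o\rangle-\tau\psi\big)=\mu|o\rangle,\qquad\|\tau\psi\|^2\le10^{-4}.$$
Projecting onto an eigenspace of $H_{t,\tau}$, we obtain
$$(E-\mu)\,\Pi_E|o\rangle=E\tau\,\Pi_E\psi .$$
If $|E-\mu|>|E|/10$, this implies $\|\Pi_E|o\rangle\|\le10\|\tau\Pi_E\psi\|$. Such eigenvalues therefore have total probability at most $0.01$. Every other eigenvalue satisfies $|E-\mu|\le|\mu|/9\le\tau^2(b-a)/18$.

By Lemma 8(1), one measurement $\hat E$ thus satisfies
$$|t-\hat E/\tau^2-y|\le\Big(\frac1{18}+\frac18\Big)(b-a)<\frac{b-a}4$$
with probability at least $0.98$. When the median satisfies this inequality, the next interval contains $y$.

**All rounds.** Let $u=a/(b-a)$. This number starts above $e^{-2B}$, at least doubles in each round, and is below $2/\varepsilon$ in every executed round. With a sufficiently large constant in the number of repetitions, a round fails with probability at most $\varepsilon u/40$. The total failure probability is at most $0.1$.

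On success, $|\log y-\log a|\le\varepsilon/2$ at termination. Since $V_\varnothing=-\log y$, Lemma 10 shows that the output is within $\varepsilon$ of $z_v$.

One measurement takes $O(\Gamma b/(b-a))=O(\Gamma(1+u))$ queries. The total is
$$O\Big(\Gamma\sum_{\rm rounds}(1+u)\log\frac4{\varepsilon u}\Big).$$
The number of rounds and each logarithm are $O(B+\log(1/\varepsilon))$. Also $u\log(4/(\varepsilon u))\le2\sqrt{u/\varepsilon}$, and these terms sum to $O(1/\varepsilon)$. The total is therefore $O(\Gamma(B^2+1/\varepsilon))$.

Each move consists of $O(r)$ choices, each either uniform on an interval or drawn from an explicit list of computable probabilities. It suffices to implement each block-encoding within a small constant divided by the number of calls. This gives the gate bound. ∎

*Proof of Theorem 2.* Let $t=\lfloor1/(20\varepsilon)\rfloor$ and $N=t\lceil e^{2B}\rceil$. Take hidden bits $\xi_{ij}$ for $1\le i\le N$ and $1\le j\le L-1$.

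For $0\le j\le L-1$ and $s\in\{0,1\}$, create a block $C_{i,j,s}$ of $d^j$ nodes. Join $C_{i,j-1,s}$ completely to $C_{i,j,s\oplus\xi_{ij}}$. Join the target $v$ to the single node of each $C_{i,0,0}$. Features are $B$ on the blocks $C_{i,L-1,1}$ and $-B$ elsewhere. List backward neighbors before forward neighbors. Each oracle answer then depends on at most one hidden bit, whose index is determined by the query. Thus a graph query is simulated by $O(1)$ bit queries.

For $j<L-1$, all but a fraction at most $1/d$ of the neighbors of a node in $C_{i,j,s}$ are forward neighbors. By induction from the last blocks, as $d\to\infty$ the value $z^{(L-1)}$ on $C_{i,0,0}$ tends to $B$ if row $i$ has odd parity, and to $-B$ otherwise. If $k$ rows are odd, then $z_v$ tends to
$$f(k)=\log\big(e^{-B}+(e^B-e^{-B})k/N\big).$$
Fix $d$ so large that the error is at most $\varepsilon$ for all $\xi$. We have
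$$f(t+1)-f(t)=\log\Big(1+\frac1{t+N/(e^{2B}-1)}\Big)\ge\log\Big(1+\frac1{3t}\Big)\ge\frac1{4t}\ge5\varepsilon .$$

An approximation therefore distinguishes $k=t$ from $k=t+1$. An input of the first kind has $(N-t)(L-1)$ Hamming neighbors of the second kind. An input of the second kind has $(t+1)(L-1)$ of the first. Lemma 8(3) gives $\Omega(Lte^B)=\Omega(Le^B/\varepsilon)$. ∎

### 9.3 Mean networks and GCNs

View an input as the string $X$ of all oracle answers. Let $F$ and $w\ge0$ be functions on a finite set of inputs. Write $F\preceq w$ if there are real vectors $\mathbf a_{X,j},\mathbf a'_{X,j}$ such that, for all inputs $X,Y$,
$$F(X)-F(Y)=\sum_{j:X_j\ne Y_j}\langle\mathbf a_{X,j},\mathbf a'_{Y,j}\rangle,\qquad\max\Big(\sum_j\|\mathbf a_{X,j}\|^2,\ \sum_j\|\mathbf a'_{X,j}\|^2\Big)\le w(X).$$
Constants satisfy $F\preceq0$. The relation is preserved when the set of inputs is restricted.

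**Lemma 12.**

1. *If $F_i\preceq w_i$, then $\sum_ic_iF_i\preceq\sum_i|c_i|w_i$.*
2. *Suppose that $f'(t)=\int\cos(\omega t+\vartheta)\,d\lambda(\omega,\vartheta)$ for a positive measure $\lambda$ of mass $C$. If $F\preceq w$, then $f(F)\preceq Cw$.*
3. *(Branching.) Fix a query $j$. If $F\preceq w$ on each set of inputs with a common answer to $j$, then $F\preceq w+1+F^2$ on their union.*
4. *If $F_i\preceq w_i$ and $|F_i|\le R_i$ for constants $R_i>0$, then $F_1F_2\preceq R_1w_2+R_2w_1$.*
5. *If $|F|\le1$ and $F\preceq C$ for a constant $C\ge1$, then $F$ can be approximated with $O(C/\varepsilon)$ quantum queries.*

*Proof.* (1) Take direct sums. Scale both families for $F_i$ by $\sqrt{|c_i|}$, and multiply one of them by the sign of $c_i$.

(2) The difference $f(F(X))-f(F(Y))$ equals $F(X)-F(Y)$ times
$$\int\!\!\int_0^1\cos\big(\omega sF(X)+\vartheta+\omega(1-s)F(Y)\big)\,ds\,d\lambda .$$
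By the addition formula for the cosine, this is the inner product in $L^2(ds\,d\lambda;\mathbb R^2)$ of a vector depending on $X$ and a vector depending on $Y$. Both have squared norm $C$. Tensor the given vectors with these.

(3) Place the vectors for different answers in orthogonal subspaces. At position $j$, append $(F(X),1)$ to $\mathbf a_{X,j}$ and $(1,-F(X))$ to $\mathbf a'_{X,j}$. If $X_j=Y_j$, the original identity applies. Otherwise only the appended coordinates contribute, and they give $F(X)-F(Y)$.

(4) The difference of the products is
$$F_1(X)\big(F_2(X)-F_2(Y)\big)+\big(F_1(X)-F_1(Y)\big)F_2(Y).$$
For the first term, scale the two families for $F_2$ by $F_1(X)/\sqrt{R_1}$ and $\sqrt{R_1}$. Treat the second term symmetrically and take a direct sum.

(5) Consider distinguishing $F(X)\ge t+\eta$ from $F(Y)\le t-\eta$. We have
$$\frac1{F(X)-F(Y)}=\int_0^\infty e^{-s(F(X)-t)}\,e^{-s(t-F(Y))}\,ds,$$
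and each factor has squared $L^2$ norm at most $1/(2\eta)$. Tensor $\mathbf a_{X,j}$ with the first factor and $\mathbf a'_{Y,j}$ with the second. By Lemma 8(2), the test takes $O(C/\eta)$ queries.

Given an interval of length $\ell$ containing $F$, test at its midpoint with $\eta=\ell/4$. Either answer lets us discard one end quarter. Start from $[-1,1]$ and stop when $\ell\le\varepsilon$. Repeat the $i$-th test from the end $O(i)$ times, so that the failure probabilities sum to at most $1/3$. The total cost is $O\big(\sum_ii(3/4)^iC/\varepsilon\big)=O(C/\varepsilon)$. ∎

*Proof of Theorems 3 and 7.* Let $P$ be the random walk matrix of $G$. Put $\rho_u=1$ for a mean network and $\rho_u=\sqrt{\deg(u)}$ for a GCN. In both cases,
$$\mathbf h_u^{(l)}/\rho_u=\sum_{u'}P_{uu'}\,\mathbf z_{u'}^{(l-1)}/\rho_{u'} .$$
Fix a constant $c>0$, and let $\chi_u=1+c^2/\rho_u^2$ and $F_{u,i}^{(l)}=cz_{u,i}^{(l)}/\rho_u$. Then $1+(F_{u,i}^{(l)})^2\le\chi_u$. We claim that
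$$F_{u,i}^{(l)}\preceq\big(q_{l,i}(P)\chi\big)_u,\tag{2}$$
where $q_{l,i}$ is a polynomial with nonnegative coefficients that depends only on the network.

For $l=0$, branch on the degree and the feature of $u$. This gives $q_{0,i}=2$.

For $l\ge1$, write $\mathbf W^{(l)}=[\mathbf W,\mathbf W']$ and branch on $\deg(u)$, at cost $\chi_u$. Now $\rho_u$ is constant, and
$$F_{u,i}^{(l)}=\frac c{\rho_u}\,\sigma\Big(\frac{\rho_u}cJ+b_i^{(l)}\Big),\qquad J=\sum_kW_{ik}F_{u,k}^{(l-1)}+\sum_k\frac{W'_{ik}}{\deg(u)}\sum_{p=1}^{\deg(u)}F_{\mathcal O_G(u,p),k}^{(l-1)} .$$
For each term of the last sum separately, branch on $\mathcal O_G(u,p)$. Parts 1–3 of Lemma 12 give (2) with
$$q_{l,i}(x)=1+K\sum_k|W_{ik}|\,q_{l-1,k}(x)+K\sum_k|W'_{ik}|\,x\big(q_{l-1,k}(x)+1\big).$$
Thus $\max_iq_{l,i}(1)\le1+\kappa(1+\max_iq_{l-1,i}(1))$. The polynomial $q$ of the output coordinate therefore satisfies $q(1)\le3\sum_{l=0}^L\kappa^l$.

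For a mean network, take $c=1$. Then $\chi\equiv2$, so $z_v\preceq2q(1)$ and $z_G\preceq2q(1)$.

For a GCN, branch on $\deg(v)$ and take $c=\sqrt{\deg(v)}$ on each branch. This gives
$$z_v\preceq2+\sum_uq(P)_{vu}\Big(1+\frac{\deg(v)}{\deg(u)}\Big).$$
Since $G$ is undirected, $\deg(v)(P^j)_{vu}=\deg(u)(P^j)_{uv}$ for all $j\ge0$. Hence
$$\frac1n\sum_{v,u}(P^j)_{vu}\frac{\deg(v)}{\deg(u)}=1 .$$
Averaging over $v$ yields $z_G\preceq2+2q(1)$. Lemma 12(5) completes both proofs. ∎

*Proof of Theorem 4.* If $|F_u|\le1$ and $F_u\preceq C$ for all $u$, then the mean of $F_u$ over the neighbors of a node is $\preceq C+4$. This follows by branching on the degree and on each neighbor.

By the preceding proof and $\|\mathbf W^{(l)}\|_\infty\le1/K\le4$, every embedding, aggregate and preactivation is $\preceq O(L)$. For tanh and the sigmoid, $\nu$ has a finite first moment. So Lemma 12(2) also applies to $f=\sigma'$, and $\sigma'(A)\preceq O(L)$ for every preactivation $A$.

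Let a dot denote $\partial/\partial\theta$. In the layer containing $\theta$, each $\dot z$ is $\sigma'(A)$ times an input coordinate, one, or zero. Hence $|\dot z|\le1$ and $\dot z\preceq O(L)$ by Lemma 12(4). In later layers,
$$\dot z_{u,i}^{(l)}=\sigma'(A)\,\big(\mathbf W^{(l)}[\dot{\mathbf z}_u^{(l-1)},\dot{\mathbf h}_u^{(l)}]\big)_i .$$
Since $|\sigma'|\le K$ and $\kappa\le1$, the bound $|\dot z|\le1$ persists. If all derivatives in layer $l-1$ are $\preceq C_{l-1}$, then Lemma 12(4) permits $C_l=\kappa(C_{l-1}+4)+O(L)$. Thus $C_L=O(L^2)$, and Lemma 12(5) applies. ∎

### 9.4 The classical lower bound

Let $m$ be odd. Consider the soft game on the complete $d$-ary tree of depth $2m$ with uniform moves, and let $V(\cdot)$ be its value as a function of the payoffs. For $0<A\le B$ and $0<\gamma<\phi(A)$, define a partial function on assignments $\xi$ of signs to the leaves:
$$g_A(\xi)=\pm1\quad\text{if}\quad|V(A\xi)\mp\phi(A)|\le\gamma .$$

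**Lemma 13.** *If $d$ exceeds a fixed polynomial in $m$, $e^B$ and $1/\gamma$, then $\mathsf R(g_A)\ge(m/216000)^{1/5}$.*

*Proof.* **Two distributions.** For $h\in(0,1]$, let $Q$ be the Markov kernel on $\mathbb R$ that moves from $x$ to $x\pm h$ with probability $\cosh(x\pm h)/(2\cosh h\cosh x)$. If $S_j$ is a simple random walk with steps $\pm h$, the transition probabilities telescope to give
$$(Q^j\ell)(x)=\frac{\mathbb E[\cosh(x+S_j)\,\ell(x+S_j)]}{(\cosh h)^j\cosh x}.\tag{3}$$

Under the distribution $\mathcal D_\pm$, call an internal node $w$ *active* if $s_w=\pm1$. Give the root the state $X_\varnothing=0$. Children of an active node draw their states independently from $Q(X_w,\cdot)$. Children of an inactive node copy its state. Each leaf gets the sign of its state. A path from the root to a leaf has $m$ active nodes, so the state of a leaf is nonzero and its sign is unbiased.

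**The value under $\mathcal D_\pm$.** For a node $w$, let $\bar V_w=\pm\log\mathbb E[e^{\pm A\xi_*}\mid X_w]$, where $\xi_*$ is the sign of a fixed leaf below $w$. This equals the payoff at a leaf and $\pm\phi(A)$ at the root.

At an inactive node, $\bar V_c=\bar V_w$ for every child $c$. At an active node, the variables $e^{\pm\bar V_c}\in[e^{-B},e^B]$ are conditionally i.i.d. with mean $e^{\pm\bar V_w}$. By Hoeffding's inequality, the soft value of the $d$ numbers $\bar V_c$ differs from $\bar V_w$ by more than $\gamma/m$ with probability at most
$$2\exp\big(-2d\gamma^2e^{-4B}/m^2\big).$$
Take a union bound over at most $d^{2m}$ nodes, and add the errors over the $m$ active levels. For $d$ as in the statement, $g_A=\pm1$ with probability at least $0.99$ under $\mathcal D_\pm$.

In particular, $\mathsf R(g_A)\ge1$. The acceptance probabilities of a correct algorithm under $\mathcal D_+$ and $\mathcal D_-$ differ by at least $0.66-0.34=0.32$.

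It remains to rule out $q$ queries when $q\ge1$ is an integer with $216000q^5\le m$. Set $h=1/(120q^2)$, so that $mh^2\ge15q$. Fix a deterministic decision tree of depth $q$.

**Smoothing the leaves.** Let $\mathcal D'_\pm$ use the same states, but give a leaf in state $x$ an independent sign $s$ with probability $e^{sx}/(2\cosh x)$. By (3), a fixed leaf changes its sign with probability at most
$$\mathbb E\frac1{2\cosh X_{\rm leaf}}=\tfrac12(\cosh h)^{-m}\le\tfrac12e^{-mh^2/3}\le\tfrac12e^{-5q}.$$
The decision tree mentions fewer than $2^q$ leaves in total. Its acceptance probability therefore changes by at most $2^{q-1}e^{-5q}<0.01$.

**Shifting the levels.** Fix at most $q$ leaves and a sign for each. Take the subtree spanned by these leaves and the root, and contract its nonbranching paths into *segments*. There are fewer than $2q$ segments. The number $j$ of active steps on a segment differs by at most one between $\mathcal D'_+$ and $\mathcal D'_-$.

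The probability of the chosen signs is computed from the leaves upward. Start with the functions $\ell(x)=e^{sx}/(2\cosh x)$. Apply $Q^j$ along each segment, multiply at branching nodes, and evaluate at $x=0$ at the root.

At a leaf, $\log\ell$ is 2-Lipschitz. Under products, these Lipschitz constants add. By (3), applying $Q^j$ increases the constant by at most $2$, regardless of $j$. So for any choice of the exponents, every function in the computation has a $6q$-Lipschitz logarithm. For such a function,
$$e^{-6qh}\ell\le Q\ell\le e^{6qh}\ell .$$

The rest of the computation is positive and linear in this function. Changing one exponent by one thus changes the final probability by a factor between $e^{-6qh}$ and $e^{6qh}$. Changing all exponents gives a factor between $e^{-0.1}$ and $e^{0.1}$, since $12q^2h=0.1$.

Summing over the accepting paths of the decision tree, its acceptance probabilities under $\mathcal D'_\pm$ differ by at most $0.1$. Under $\mathcal D_\pm$, they differ by at most $0.12$. By averaging, the same holds for every randomized algorithm with $q$ queries. Since $0.12<0.32$, we conclude that $\mathsf R(g_A)>q$. ∎

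*Proof of Theorem 5.* Let $m$ be the largest odd integer at most $L/(2k)$, so $m\ge L/(6k)$. Put $\gamma=\varepsilon/k$ and $A_j=\phi^{\circ(k-j)}(B)$ for $0\le j\le k$. Then $A_k=B$, $A_{j-1}=\phi(A_j)$, and every $A_j\ge4\varepsilon>\gamma$.

Choose $d\ge Le^{2B}/\varepsilon$, polynomial in $L$, $e^B$ and $1/\varepsilon$, that is large enough for Lemma 13. Let
$$g=g_{A_1}\circ g_{A_2}\circ\cdots\circ g_{A_k}.$$
Lemma 13 and repeated use of Lemma 8(4) give $\mathsf R(g)\ge(cL/k)^{k/10}$.

Let $\xi$ be an input in the domain of $g$. Consider the soft game on the complete $d$-ary tree of depth $2mk$ with payoffs $B\xi$. Each group of $2m$ levels maps values $\pm A_j$ to within $\gamma$ of $\pm A_{j-1}$, with the sign given by $g_{A_j}$. The game is 1-Lipschitz in the supremum norm. Its value is therefore within $k\gamma=\varepsilon$ of $g(\xi)A_0$.

Let $G$ be the undirected complete $d$-ary tree of depth $L$, with root $v$. Give each leaf the payoff of its ancestor at depth $2mk$, and give all other nodes feature zero. One query to this input needs at most one query to $\xi$, and $\log n=O(L\log d)$.

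At a node $w$ of depth $j<L$, the embedding $z_w^{(L-j)}$ of $\mathcal A_L$ pools with $\beta=(-1)^j$, as the game does. It also includes the parent of $w$ among the neighbors. All embeddings lie in $[-B,B]$, so this extra neighbor changes the pooled value by at most $e^{2B}/d\le\varepsilon/L$. Hence
$$|z_v-g(\xi)A_0|\le2\varepsilon .$$
Since $A_0\ge4\varepsilon$, any estimate within $\varepsilon$ of $z_v$ has sign $g(\xi)$. This proves the lower bound.

Finally, $\phi$ is increasing on $[0,\infty)$ and satisfies $\phi(A)\ge A-\log2$. So the first $\lfloor(B-1)/\log2\rfloor$ iterations leave a value of at least one. On $[0,1]$, we have $\phi(A)\ge A^2/3$, which gives $\phi^{\circ j}(1)\ge3^{1-2^j}$. This is at least $4\varepsilon$ for $j\le\log_2\log_3(3/(4\varepsilon))$, which proves the last claim. ∎
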